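# A Short Proof of Gushchin's Theorem on the Minimum Increment of f-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider two binary experiments, one at least as informative as the other, and suppose that the less informative one has finite f-divergence. Gushchin (2016) determined the infimum of the difference of their f-divergences when both total variation distances are prescribed. We give a short self-contained proof of this theorem for every convex $f\colon(0,\infty)\to\mathbb R$ with $f(1)=0$ and for arbitrary sample spaces. When $f(t)=(t-s)^+$, $s\ge1$, the lower bound follows from three immediate inequalities. Symmetry and integration in $s$ give the general case. Sharpness is checked on spaces with at most four points.

**Keywords:** binary experiment, data processing inequality, f-divergence, total variation distance.

**Mathematics Subject Classification:** 94A17, 62B10, 62B15, 26D15.

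## 1. INTRODUCTION AND MAIN RESULTS

A binary experiment $\mathbb E=(\Omega,\mathscr F,P,Q)$ consists of a measurable space and two probability measures on it. A test is a measurable function $\varphi\colon\Omega\to[0,1]$, and the performance of all tests is recorded by the set

$$\mathfrak N(\mathbb E):=\Big\{\Big(\int\varphi\,dP,\int\varphi\,dQ\Big):\ \varphi\text{ is a test}\Big\}.$$

For two experiments $\mathbb E_i=(\Omega_i,\mathscr F_i,P_i,Q_i)$, $i=0,1$, the notation $\mathbb E_1\succeq\mathbb E_0$ means that $\mathfrak N(\mathbb E_1)\supseteq\mathfrak N(\mathbb E_0)$. One then calls $\mathbb E_1$ *at least as informative as* $\mathbb E_0$. This holds, for example, if $\mathbb E_0$ arises from $\mathbb E_1$ by grouping the data, since every test based on the grouped data is also a test in $\mathbb E_1$.

Throughout, $f\colon(0,\infty)\to\mathbb R$ is convex and $f(1)=0$. The function $f^*(t):=tf(1/t)$ has the same two properties. The limits of $f$ and $f^*$ at zero, which may be $+\infty$, are denoted by $f(0)$ and $f^*(0)$. For $x,y>0$, put

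$$F(x,y):=yf(x/y)=xf^*(y/x),\qquad F(0,y):=yf(0),\qquad F(x,0):=xf^*(0),$$

and let $F(0,0):=0$. If $p$ and $q$ are densities of $P$ and $Q$ with respect to a $\sigma$-finite measure $\mu$, the *f-divergence* of Csiszár [2] and Ali and Silvey [1] is

$$I_f(P,Q):=\int F(p,q)\,d\mu,$$

and the total variation distance is

$$\|P-Q\|:=2\sup_{B\in\mathscr F}|P(B)-Q(B)|=2\int(p-q)^+\,d\mu .$$

According to the data processing inequality, $\mathbb E_1\succeq\mathbb E_0$ implies $I_f(P_1,Q_1)\ge I_f(P_0,Q_0)$. Gushchin [6] found how large the gap must be when the total variation distances are known. Fix $0\le v_0\le v_1\le1$, and call a pair $(\mathbb E_1,\mathbb E_0)$ *admissible* if

$$\mathbb E_1\succeq\mathbb E_0,\qquad I_f(P_0,Q_0)<\infty,\qquad \|P_i-Q_i\|=2v_i,\quad i=0,1.$$

Put $\delta:=v_1-v_0$ and

$$L_f(v_1,v_0):=\inf\big\{F(b+\delta,b)+F(a,a+\delta):\ a,b\ge0,\ a+b=1-v_1\big\}.\tag{1.1}$$

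Substituting $b=1-v_1-a$ gives the expression used in [6].

**Theorem 1.1** (Gushchin [6, Theorem 1.1])**.** *Let $f\colon(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and let $0\le v_0\le v_1\le1$. Then*

$$\inf\big(I_f(P_1,Q_1)-I_f(P_0,Q_0)\big)=L_f(v_1,v_0),\tag{1.2}$$

*where the infimum extends over all admissible pairs and is defined to be $0$ if there are none.*

The theorem contains Vajda's sharp bounds [11] for a single experiment with $\|P-Q\|=2v$ (here $0\cdot\infty=0$):

$$L_f(v,0)\le I_f(P,Q)\le v\big(f(0)+f^*(0)\big).\tag{1.3}$$

The purpose of this note is to simplify the proof of Theorem 1.1. The only earlier proof known to us is the one in [6]. It first derives the data processing inequality from an integral representation of $I_f$. Following Feldman and Österreicher [4], it then uses the Neyman–Pearson lemma to replace each experiment by an equivalent one on $[0,1]$, and expresses $I_f$ through the derivative of the power function. Next, a geometric construction inserts two new power functions between the given ones. Finally, the increment between these two is minimized over the positions of two points on their graphs.

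We show that all these steps after the integral representation can be omitted. Simply subtracting the bounds (1.3) does not work: for the Kullback–Leibler divergence it gives $-\infty$ whenever $v_0>0$. The subtraction becomes sharp, however, if it is done *inside the representation*, using one fixed test, and if the positive part is taken before integrating. This is inequality (2.4) below.

The separate ingredients are known. The representation goes back to Österreicher and Feldman [9, 4]; see also Liese and Vajda [8] and Liese [7]. Reid and Williamson [10] combined it with supporting lines of the Bayes risk curve to obtain the case $v_0=0$, and Guntuboyina, Saha, and Schiebinger [5] used it for more general extremal problems involving one experiment. Bayes risk curves are also mentioned, but not pursued, in [6, Section 2]. Our four-point example is that of [6, Remark 1.1], with a single perturbation in place of the case-dependent ones used there.

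**Remark 1.1.** Unless both $v_1=1$ and $f(0)+f^*(0)=\infty$, the proof also gives the reduction described in [6]: the infimum in (1.2) is unchanged if $\Omega_1$ is required to have four points and $\mathbb E_0$ to be obtained by merging two of them.

**Example 1.1.** If $v_0<1$, the homogeneity of $F$ and (1.1) give

$$L_f(v_1,v_0)=(1-v_0)\,L_f\Big(\frac{v_1-v_0}{1-v_0},\,0\Big).$$

Thus lower bounds for one divergence in terms of total variation yield lower bounds for increments. For instance, if $f(t)=t\ln t$, then $I_f=D$ is the Kullback–Leibler divergence. Pinsker's inequality $D(P,Q)\ge\frac12\|P-Q\|^2$ (see [3]) gives $L_f(v,0)\ge2v^2$. Hence every admissible pair with $v_0<1$ satisfies

$$D(P_1,Q_1)-D(P_0,Q_0)\ge\frac{2(v_1-v_0)^2}{1-v_0}.$$

## 2. PROOFS

Subtracting $c(t-1)$ from $f(t)$ subtracts $c(x-y)$ from $F(x,y)$, which changes neither $I_f$ nor $L_f$. Taking for $c$ the right derivative $f'_+(1)$, we may assume that $f\ge0$, and hence that $f^*\ge0$.

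We begin with the classical representation, and include its proof to keep the argument self-contained.

**Lemma 2.1.** *Let $f\ge0$ be convex with $f(1)=0$. There are $\sigma$-finite measures $\nu$ and $\nu^*$ on $[1,\infty)$ such that, for all $x,y\ge0$,*

$$F(x,y)=\int(x-sy)^+\,\nu(ds)+\int(y-sx)^+\,\nu^*(ds).\tag{2.1}$$

*Proof.* On $[1,\infty)$ the function $f'_+$ is finite, nonnegative, nondecreasing, and right-continuous. Define $\nu$ by $\nu([1,u])=f'_+(u)$, and define $\nu^*$ from $f^*$ in the same way. Replacing $f$ by $f^*$ interchanges the arguments of $F$, so it is enough to consider $x\ge y$. In this case the second integral vanishes. By Tonelli's theorem,

$$f(t)=\int_1^t\nu([1,u])\,du=\int(t-s)^+\,\nu(ds),\qquad t\ge1.$$

If $y>0$, take $t=x/y$ and multiply by $y$. The case $x>y=0$ follows by monotone convergence as $y\downarrow0$, since $F(x,y)=xf^*(y/x)\to F(x,0)$. For $x=y=0$ both sides are zero. □

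*Proof of Theorem 1.1.* **The lower bound.** Take an admissible pair, and let $p_i,q_i$ be densities of $P_i,Q_i$ with respect to $\mu_i:=P_i+Q_i$. Put

$$A:=\{p_1>q_1\},\qquad a:=P_1(A^c),\qquad b:=Q_1(A).$$

Since $P_1(A)-Q_1(A)=v_1$, we have $P_1(A)=b+v_1$, $Q_1(A^c)=a+v_1$, and $a+b=1-v_1$. For $s\ge1$, let

$$H_i(s):=\int(p_i-sq_i)^+\,d\mu_i=\max_{\varphi}\Big(\int\varphi\,dP_i-s\int\varphi\,dQ_i\Big),\tag{2.2}$$

where the maximum is over the tests in $\mathbb E_i$ and is attained at the indicator of $\{p_i>sq_i\}$. Then

$$H_1(s)\ge H_0(s),\qquad H_1(s)\ge b+v_1-sb,\qquad H_0(s)\le H_0(1)=v_0.\tag{2.3}$$

The first inequality holds because $\mathfrak N(\mathbb E_1)\supseteq\mathfrak N(\mathbb E_0)$, the second by taking $\varphi=\mathbf 1_A$, and the third because $s\ge1$. So $H_1(s)-H_0(s)$ is both nonnegative and at least $b+\delta-sb$, that is,

$$H_1(s)\ge H_0(s)+(b+\delta-sb)^+.\tag{2.4}$$

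Let $H_i^*(s):=\int(q_i-sp_i)^+\,d\mu_i$. The same argument, with $P_i$ and $Q_i$ interchanged and with $A^c$ in place of $A$, gives

$$H_1^*(s)\ge H_0^*(s)+(a+\delta-sa)^+.\tag{2.5}$$

By (2.1) and Tonelli's theorem, $I_f(P_i,Q_i)=\int H_i\,d\nu+\int H_i^*\,d\nu^*$. Integrate (2.4) against $\nu$ and (2.5) against $\nu^*$, and add. All terms are nonnegative, and (2.1) evaluates the integrals of the last summands. We obtain

$$I_f(P_1,Q_1)\ge I_f(P_0,Q_0)+F(b+\delta,b)+F(a,a+\delta).$$

As $I_f(P_0,Q_0)<\infty$, the increment is at least $L_f(v_1,v_0)$.

**Sharpness.** Suppose first that $v_1<1$ or $f(0)+f^*(0)<\infty$. Take any $a,b\ge0$ with $a+b=1-v_1$. For $0<t<1$, put $\varepsilon:=(1-t)(1-v_1)/2$ and define $\mathbb E_1$ by the following table, whose rows sum to $1$:

| | $\omega_1$ | $\omega_2$ | $\omega_3$ | $\omega_4$ |
|---|---|---|---|---|
| $P_1$ | $v_0+\varepsilon$ | $tb+\delta$ | $ta$ | $\varepsilon$ |
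| $Q_1$ | $\varepsilon$ | $tb$ | $ta+\delta$ | $v_0+\varepsilon$ |

Obtain $\mathbb E_0$ by merging $\omega_2$ and $\omega_3$. The merged point has the same mass under both measures. Thus $\mathbb E_1\succeq\mathbb E_0$, $\|P_i-Q_i\|=2v_i$, and

$$I_f(P_0,Q_0)=F(v_0+\varepsilon,\varepsilon)+F(\varepsilon,v_0+\varepsilon).$$

This is finite because either $\varepsilon>0$ or $F$ is finite everywhere. The pair is therefore admissible, and its increment is

$$F(tb+\delta,tb)+F(ta,ta+\delta)\longrightarrow F(b+\delta,b)+F(a,a+\delta)\qquad\text{as }t\uparrow1.$$

Indeed, the first summand is constant if $b=0$, and converges by the continuity of $F$ on $(0,\infty)^2$ if $b>0$. The same applies to the second summand. Taking the infimum over $a$ and $b$ proves (1.2) in this case.

Finally, let $v_1=1$ and $f(0)+f^*(0)=\infty$, so that $L_f(1,v_0)=F(\delta,0)+F(0,\delta)$.

If $v_0=1$, this value is $0$. No pair is admissible, because mutually singular $P_0,Q_0$ have $I_f(P_0,Q_0)=f(0)+f^*(0)=\infty$. So (1.2) holds by convention.

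If $v_0<1$, the value is $+\infty$, and by the lower bound it suffices to exhibit one admissible pair. On a two-point space, take

$$P_1=(1,0),\quad Q_1=(0,1),\qquad P_0=\Big(\frac{1+v_0}2,\frac{1-v_0}2\Big),\quad Q_0=\Big(\frac{1-v_0}2,\frac{1+v_0}2\Big).$$

The distances are as required, $\mathfrak N(\mathbb E_1)=[0,1]^2\supseteq\mathfrak N(\mathbb E_0)$, and $I_f(P_0,Q_0)<\infty$ since all masses in $\mathbb E_0$ are positive. □
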